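\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal decay rates for the homogeneous Bresse system with one local damping, and an extension to variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noun and Wehbe proved that the energy of smooth solutions of the Bresse system, damped on an interval through the shear angle only, is $O(t^{-1/2})$ when the transversal and longitudinal wave speeds differ. For constant coefficients we determine the exact rate in every configuration of the three speeds. The damping may act on any set of positive measure. The boundary conditions are fully Dirichlet, or Dirichlet--Neumann--Neumann with the usual restriction $lL\notin\pi\mathbb Z$. In the physical configuration the exact rate is $t^{-1}$. When the transversal and rotational speeds coincide and differ from the longitudinal one, the rate is $t^{-1}$ for the first boundary conditions and $t^{-1/2}$ for the second.

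Modulo finitely many undamped modes, the same rates hold for smooth positive coefficients whose speeds pairwise coincide everywhere or nowhere, with one exception: three distinct speeds and an integer ratio of two travel times. In that case we show that the Dirichlet rate is decided by the endpoint values of the coefficients, and we only place the Dirichlet--Neumann--Neumann rate between $t^{-1}$ and $t^{-1/2}$.
\end{abstract}

\section{Introduction}

This paper concerns the rate at which an elastic arch loses its energy when friction acts on the shear angle alone. On $(0,L)\times(0,\infty)$ we consider
\begin{align}
\rho_1\varphi_{tt}-S_x-lN&=0,\label{e1}\\
\rho_2\psi_{tt}-M_x+S+a(x)\psi_t&=0,\label{e2}\\
\rho_1\omega_{tt}-N_x+lS&=0,\label{e3}
\end{align}
where $S=\kappa(\varphi_x+\psi+l\omega)$, $M=b\psi_x$ and $N=\kappa_0(\omega_x-l\varphi)$. At $x=0,L$ we impose one of the conditions
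\begin{align}
\varphi=\psi_x=\omega_x&=0\qquad(j=1),\label{bc1}\\
\varphi=\psi=\omega&=0\qquad(j=2).\label{bc2}
\end{align}
The unknowns $\varphi,\psi,\omega$ are the transversal displacement, the shear angle and the longitudinal displacement, and $l$ is the curvature (see \cite{LLS}). The three wave speeds are
\[
c_1=\sqrt{\kappa/\rho_1},\qquad c_2=\sqrt{b/\rho_2},\qquad c_3=\sqrt{\kappa_0/\rho_1}.
\]
Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $a\in L^\infty(0,L)$, $a\ge0$, and $\Omega_a=\{a>0\}$ has positive measure;
\item[(A2)] the coefficients $\rho_1,\rho_2,\kappa,\kappa_0,b,l$ are positive functions in $C^\infty([0,L])$;
\item[(A3)] any two speeds are either equal on all of $[0,L]$ (written $c_i=c_k$) or different at every point (written $c_i\ne c_k$).
\end{itemize}
Positive constant coefficients always satisfy (A2) and (A3). The phrase ``constant coefficients'' never refers to $a$. In a physical arch, $c_2^2$ and $c_3^2$ both equal Young's modulus divided by the density, and $c_1$ is smaller. The physical configuration is therefore $c_2=c_3\neq c_1$.

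For constant coefficients and constant $a$, Alabau-Boussouira, Mu\~noz Rivera and Almeida J\'unior \cite{AMA} proved exponential stability at equal speeds and polynomial stability otherwise. Fatori and Monteiro \cite{FM} improved the polynomial rates and gave an optimality result. Noun and Wehbe \cite{NW} treated a damping bounded below on an interval. They obtained exponential decay if $c_1=c_2=c_3$, the energy rate $t^{-1}$ if $c_1=c_3\ne c_2$, and the rate $t^{-1/2}$ whenever $c_1\ne c_3$, which includes the physical case. Under \eqref{bc1} they also showed that unequal speeds rule out exponential decay.

Related results exist for other dampings. For a memory term in \eqref{e2}, see \cite{SSA} and \cite{AGW}; the latter obtains the rate $t^{-1}$ when two speeds coincide and $t^{-1/2}$ otherwise, and conjectures optimality. Friction in \eqref{e3} is studied in \cite{AB}. Lower bounds under \eqref{bc2} are harder, because Fourier modes no longer decouple. The lack of exponential stability under \eqref{bc2} is addressed in \cite{AGW} for memory damping and in \cite{dL} for thermal damping. Non-homogeneous Timoshenko beams with local friction are treated in \cite{AAM}. To our knowledge, the exact rates for \eqref{e1}--\eqref{e3} with a local damping were not known.

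We improve the polynomial theorem of \cite{NW} in three ways. First, we replace $t^{-1/2}$ by $t^{-1}$ in the physical case, and also in the case $c_1=c_2\ne c_3$ under \eqref{bc2}. Second, for constant coefficients we prove matching lower bounds in all cases and under both boundary conditions. Third, we allow measurable damping sets and variable coefficients. One resonant case with variable coefficients is only partly settled; see Theorem~\ref{th4}(ii).

The proof expands the solutions of the undamped stationary system by the classical WKB method \cite{Lax} and measures how strongly each wave shows up in $\psi$. For the lower bounds we test the resolvent against weakly observed solutions, in the spirit of \cite{CPSST}. One step borrows the eigenphase counting used for quantum graphs \cite{KS}.

We now fix the functional setting. Write $y=(\varphi,\psi,\omega)^T$, $R=\diag(\rho_1,\rho_2,\rho_1)$, $K=\diag(\kappa,b,\kappa_0)$ and
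\[
J=\begin{pmatrix}0&1&l\\0&0&0\\-l&0&0\end{pmatrix},\qquad
\sigma(y)=K(y'+Jy)=(S,M,N)^T,\qquad \cL y=\sigma(y)'-J^T\sigma(y).
\]
Let $e_1,e_2,e_3$ be the canonical basis and $u\cdot v=\sum u_iv_i$. The system reads $Ry_{tt}-\cL y+a\psi_te_2=0$, and its energy satisfies
\[
E(t)=\frac12\int_0^L\big(K^{-1}\sigma(y)\cdot\overline{\sigma(y)}+Ry_t\cdot\bar y_t\big)dx,\qquad E'(t)=-\int_0^La|\psi_t|^2dx.
\]
Put $V_1=H^1_0\times H^1\times H^1$ and $V_2=(H_0^1)^3$. Let $\cR_j=\{y\in V_j:\sigma(y)=0\}$ be the finite-dimensional space of rigid motions; note that $\cR_2=\{0\}$. The energy space is $\HH_j=(V_j/\cR_j)\times(L^2)^3$, normed so that $\|(y,y_t)\|^2=2E$. We use a quotient because the zero-mean conditions often imposed for $j=1$ are not preserved when $a$ is not constant. Define
\begin{gather*}
\cA_j(y,p)=\big(p,\ R^{-1}(\cL y-ap_2e_2)\big),\\
D(\cA_j)=\{(y,p):\ y\in (H^2)^3\text{ satisfies the boundary conditions},\ p\in V_j\}.
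\end{gather*}
Then $\re(\cA_jU,U)=-\int a|p_2|^2$ for $U=(y,p)$. By the Lax--Milgram lemma, $\cA_j$ is m-dissipative with compact resolvent, so it generates a contraction semigroup.

Let $\cN_j$ be the span of the eigenvectors of $\cA_j$ with eigenvalues in $i\mathbb R$. Lemma~\ref{lN} shows that $\cN_j$ is finite-dimensional. It also shows that \emph{$\cN_j=\{0\}$ for constant coefficients}, provided $lL\notin\pi\mathbb Z$ when $j=1$, as is assumed in \cite{NW}.

\section{Energy decay rate}

Assumptions (A1)--(A3) are in force, and $j\in\{1,2\}$. The decay of smooth solutions is measured by
\[
\cE_j(t)=\sup\big\{E(t):\ U_0\in D(\cA_j)\cap\cN_j^\perp,\ \|U_0\|_{D(\cA_j)}\le1\big\},
\]
where $U_0$ is the initial state. We write $\cE_j\asymp t^{-\gamma}$ if $ct^{-\gamma}\le\cE_j(t)\le Ct^{-\gamma}$ for all $t\ge1$, with constants $c,C>0$. The travel times are $T_k=\int_0^Ldx/c_k$. There are five cases:
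\begin{gather*}
\text{(I) } c_1=c_2=c_3,\qquad \text{(II) } c_1=c_3\ne c_2,\qquad \text{(III) } c_2=c_3\ne c_1,\\
\text{(IV) } c_1=c_2\ne c_3,\qquad \text{(V) three distinct speeds}.
\end{gather*}

\begin{theorem}[Exponential decay rate]\label{th1}
In case {\rm(I)} there are $C,\varepsilon>0$ such that $E(t)\le Ce^{-\varepsilon t}E(0)$ for all $U_0\in\cN_j^\perp$ and $t\ge0$.
\end{theorem}

\begin{theorem}[Non-exponential decay rate]\label{th2}
In cases {\rm(II)--(V)} there is $c>0$ such that $\cE_j(t)\ge c/t$ for $t\ge1$. In particular, the semigroup is not uniformly stable on $\cN_j^\perp$.
\end{theorem}

Our main result is the following.

\begin{theorem}[Optimal polynomial decay rate]\label{th3}
In case {\rm(V)}, assume that the coefficients are constant or that $T_1/T_3\notin\mathbb N$. Then $\cE_j\asymp t^{-\gamma}$, with $t^{-\gamma}$ given by the table
\[
\begin{array}{l|c|c}
 &\text{conditions \eqref{bc1}}&\text{conditions \eqref{bc2}}\\ \hline
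\text{\rm(II)}\ \ c_1=c_3\ne c_2&t^{-1}&t^{-1}\\
\text{\rm(III)}\ \ c_2=c_3\ne c_1&t^{-1}&t^{-1}\\
\text{\rm(IV)}\ \ c_1=c_2\ne c_3&t^{-1/2}&t^{-1}\\
\text{\rm(V)}\ \ \text{distinct speeds}&t^{-1/2}&t^{-1/2}
\end{array}
\]
\end{theorem}

The extra hypothesis in case (V) cannot be dropped, as the next theorem shows.

\begin{theorem}[Resonant travel times]\label{th4}
In case {\rm(V)}, assume that $T_1/T_3\in\mathbb N$, and put
\[
g=l\sqrt{c_1c_3}\ \frac{\kappa_0+\kappa}{|\kappa_0-\kappa|}.
\]
\begin{itemize}
\item[\rm(i)] Under \eqref{bc2}, $\cE_2\asymp t^{-1/2}$ if $g(0)=g(L)$, and $\cE_2\asymp t^{-1}$ if $g(0)\ne g(L)$.
\item[\rm(ii)] Under \eqref{bc1}, $ct^{-1}\le\cE_1(t)\le Ct^{-1/2}$ for $t\ge1$.
\end{itemize}
\end{theorem}

For example, take a clamped arch with three distinct speeds, $c_3=2c_1$, and all coefficients constant except the curvature. Its rate is $t^{-1/2}$ if $l(0)=l(L)$, and $t^{-1}$ otherwise. The exact rate in (ii) for non-constant coefficients is not determined here.

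\section{Exponential and polynomial stability of the system}

We drop the index $j$ when no confusion can arise. We shall use repeatedly that if a $C^1$ function vanishes a.e.\ on $\Omega_a$, then so does its derivative.

\begin{lemma}\label{lN}
The space $\cN_j$ is finite-dimensional and $\cN_j^\perp$ is invariant under the semigroup. Put $q=\sqrt{l/\rho_1}$ and $\Lambda=\kappa_0q\,\big(lq+(q'/l)'\big)$. Suppose that the coefficients are constant, or that $\Lambda$ is not a.e.\ equal to a positive constant on $\Omega_a$. If $j=1$, suppose also that $\int_0^Ll\notin\pi\mathbb Z$. Then $\cN_j=\{0\}$.
\end{lemma}

\begin{proof}
Let $\cA U=i\lambda U$ with $\lambda\in\mathbb R$ and $U=(y,p)\ne0$. Write $p=(\varphi,\psi,\omega)^T$ and $\sigma(p)=(S,M,N)^T$. The dissipation identity gives $\psi=0$ a.e.\ on $\Omega_a$.

Suppose $\lambda\ne0$. Then $p\ne0$ and $\cL p+\lambda^2Rp=0$. Almost everywhere on $\Omega_a$ we find successively $M=0$, $S=0$ and
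\[
\varphi'=-l\omega,\qquad N=-\lambda^2\varphi/q^2,\qquad N'=-\lambda^2\rho_1\omega.
\]
These relations give $(\varphi/q)'=0$ and $\omega=-(q'/l)\varphi/q$. Hence $N=\kappa_0(\omega'-l\varphi)=-\Lambda\varphi/q^2$. If $\varphi$ vanished at such a point, all the Cauchy data of $p$ would vanish there. Therefore $\Lambda=\lambda^2$ a.e.\ on $\Omega_a$, which allows at most two values of $\lambda$. For constant coefficients, $p$ has at some point $x_0$ the Cauchy data of the constant solution $\varphi(x_0)e_1$. So $p$ is constant, and $\varphi(0)=0$ gives a contradiction.

Suppose $\lambda=0$. Then $\sigma(y)=0$ and $0\ne p\in\cR_j$. Thus $\psi\equiv0$, and $(\varphi,\omega)$ is a multiple of $(\sin\int_0^xl,-\cos\int_0^xl)$. This requires $j=1$ and $\int_0^Ll\in\pi\mathbb Z$.

Eigenspaces are finite-dimensional because the resolvent is compact. Finally, for the generator of a contraction semigroup, $\cA U=i\lambda U$ implies $\cA^*U=-i\lambda U$. This gives the invariance of $\cN_j^\perp$.
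\end{proof}

\subsection{Solutions of the undamped stationary system}

From now on $\lambda$ is real and large, and $h=1/(i\lambda)$. All constants, including those in $O(\cdot)$ and $\asymp$, are independent of $\lambda$ and $x$. For $W=(p,\xi):[0,L]\to\mathbb C^3\times\mathbb C^3$, consider
\begin{equation}\label{ode}
p'=i\lambda K^{-1}\xi-Jp+r_1,\qquad \xi'=i\lambda Rp+J^T\xi+r_2,
\end{equation}
and write $W_i=(p_i,\xi_i)$. A \emph{free solution} is a solution $Y$ of $\cL Y+\lambda^2RY=0$, with no boundary conditions. Equivalently, $W(Y):=(Y,h\sigma(Y))$ solves \eqref{ode} with $r_1=r_2=0$. The conjugate of a free solution is a free solution.

\begin{lemma}\label{lC}
Every solution of \eqref{ode} satisfies
\begin{equation}\label{cauchy}
\|W\|_{L^\infty}\le C\big(|W(x_0)|+\|r_1\|_{L^1}+\|r_2\|_{L^1}\big),\qquad x_0\in[0,L].
\end{equation}
If $r_1=0$ and $Z$ is a free solution, then
\begin{equation}\label{green}
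\big(\xi\cdot\bar Z+p\cdot\overline{h\sigma(Z)}\big)'=r_2\cdot\bar Z.
\end{equation}
\end{lemma}

\begin{proof}
In the derivative of $Rp\cdot\bar p+K^{-1}\xi\cdot\bar\xi$, the terms containing $\lambda$ add up to $2\re\big(2i\lambda\re(RK^{-1}\xi\cdot\bar p)\big)=0$. Gronwall's lemma gives \eqref{cauchy}. Identity \eqref{green} follows by differentiation.
\end{proof}

Put $s_k=1/c_k$, $\tau_k(x)=\int_0^xs_k$ and $\zeta_k=s_kK_{kk}$.

\begin{lemma}\label{lW}
For $k=1,2,3$ there is a free solution $Y^k=(\varphi^k,\psi^k,\omega^k)^T$, continuous in $\lambda$, such that
\begin{equation}\label{wkb}
W(Y^k)=W\Big(e^{i\lambda\tau_k}\big(z_0^k+hz_1^k+h^2z_2^k\big)\Big)+O(\lambda^{-3}).
\end{equation}
The vectors $z_m^k=(\varphi_m^k,\psi_m^k,\omega_m^k)^T$ are real, smooth and independent of $\lambda$. Moreover:
\begin{itemize}
\item[\rm(a)] $z_0^k(0)=\zeta_k(0)^{-1/2}e_k$, and the $k$-th component of $Y^k(0)$ equals $\zeta_k(0)^{-1/2}$;
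\item[\rm(b)] if $c_i\ne c_k$, the $i$-th component of $z_0^k$ vanishes, so that $W_i(Y^k)=O(\lambda^{-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $k$ and omit it. A direct computation gives
\[
e^{-i\lambda\tau}(\cL+\lambda^2R)(e^{i\lambda\tau}z)=h^{-2}(s^2K-R)z+h^{-1}\cT z+\cL z,
\]
where
\[
\cT z=2sKz'+(sK)'z+s\begin{pmatrix}0&\kappa&(\kappa+\kappa_0)l\\-\kappa&0&0\\-(\kappa+\kappa_0)l&0&0\end{pmatrix}z.
\]
We solve, with $z_{-1}=z_{-2}=0$,
\begin{equation}\label{rec}
(s^2K-R)z_m+\cT z_{m-1}+\cL z_{m-2}=0,\qquad m\ge0.
\end{equation}
Let $P$ be the projection onto the coordinates $i$ with $c_i=c_k$. By (A3), $s^2K-R$ vanishes on the range of $P$ and is invertible on the range of $I-P$. So equation $m$ determines $(I-P)z_m$; in particular $(I-P)z_0=0$. The $P$-part of equation $m+1$ is then a linear differential system for $Pz_m$. We solve it with $z_0(0)=\zeta_k(0)^{-1/2}e_k$, and with $Pz_m(0)=0$ for $m\ge1$.

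The function $\tilde Y=e^{i\lambda\tau}\sum_{m\le3}h^mz_m$ satisfies $(\cL+\lambda^2R)\tilde Y=O(\lambda^{-2})$. Hence $W(\tilde Y)$ solves \eqref{ode} with $r_1=0$ and $r_2=O(\lambda^{-3})$. Let $Y^k$ be the free solution with the Cauchy data of $\tilde Y$ at $0$, and apply \eqref{cauchy} to the difference.
\end{proof}

The values at $0$ of $W(Y^k)$ and $W(\bar Y^k)$ tend to $\zeta_k^{-1/2}(e_k,\pm\zeta_ke_k)$. So every free solution can be written uniquely as
\[
Y=Y^{[1]}+Y^{[2]}+Y^{[3]},\qquad Y^{[k]}=\alpha_k^+Y^k+\alpha_k^-\bar Y^k.
\]
Put $|\alpha_k|=|\alpha_k^+|+|\alpha_k^-|$ and $|\alpha|=\sum_k|\alpha_k|$. By \eqref{cauchy}, $|W(Y)(x)|\asymp|\alpha|$.

The next lemma is the key step. It says that the wave $Y^k$ appears in the damped component at order exactly $\lambda^{-m_k}$, where
\[
\begin{array}{c|ccccc}
\text{case}&\text{(I)}&\text{(II)}&\text{(III)}&\text{(IV)}&\text{(V)}\\ \hline
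(m_1,m_2,m_3)&(0,0,0)&(1,0,1)&(1,0,1)&(0,0,2)&(1,0,2)
\end{array}
\]

\begin{lemma}\label{lO}
We have $W_2(Y^k)=O(\lambda^{-m_k})$. Every free solution satisfies $\|Y\|_{L^2}\asymp|\alpha|$ and
\begin{equation}\label{obs}
|\alpha_k|\le C\lambda^{m_k}\|\sqrt a\,Y_2\|_{L^2},\qquad k=1,2,3.
\end{equation}
If $c_3\ne c_1$, then
\begin{equation}\label{phi1}
z_0^3=\zeta_3^{-1/2}e_3,\qquad \varphi_1^3=\frac{c_3\,l\,(\kappa_0+\kappa)}{\kappa_0-\kappa}\,\zeta_3^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\chi_k=\psi^k_{m_k}$. We claim that $\psi_m^k=0$ for $m<m_k$, and that the functions $\chi_k$ belonging to one common speed are linearly independent in $L^2(\Omega_a)$.

\emph{Waves with $c_k=c_1$.} Let $z_m=(\varphi_m,\psi_m,\omega_m)^T$ be a fixed linear combination of the $z_m^k$ with $c_k=c_1$, and let $s=s_1$. Then $P\cT z_0=0$.
\begin{itemize}
\item If $c_2=c_1$, then $m_k=0$, and the second row of $\cT z_0=0$ reads $2\zeta_2\psi_0'+\zeta_2'\psi_0=s\kappa\varphi_0$.
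\item If $c_2\ne c_1$, then $m_k=1$ and $\psi_0\equiv0$, and \eqref{rec} with $m=1$ gives $(s^2b-\rho_2)\psi_1=s\kappa\varphi_0$.
\end{itemize}
In both situations, if the corresponding combination of the $\chi_k$ vanishes a.e.\ on $\Omega_a$, then so do $\varphi_0$ and $\psi_0$. The first row of $\cT z_0=0$ is
\[
2\zeta_1\varphi_0'+\zeta_1'\varphi_0+s\kappa\psi_0+s(\kappa+\kappa_0)l\omega_0=0,
\]
so $\omega_0=0$ a.e.\ on $\Omega_a$ too. Thus $z_0$ vanishes at a point, hence identically. By Lemma~\ref{lW}(a), the combination is trivial.

\emph{Waves with $c_k\ne c_1$.} Here $\varphi_0^k=0$, the equations $P\cT z_0^k=0$ decouple, and $z_0^k=\zeta_k^{-1/2}e_k$. For $k=2$ this gives $\chi_2=\zeta_2^{-1/2}$. Let $k=3$ and $s=s_3$. Since $s^2\kappa-\rho_1=s^2(\kappa-\kappa_0)$, the first row of \eqref{rec} with $m=1$ gives \eqref{phi1}. The second rows with $m=1$ and $m=2$ give $(s^2b-\rho_2)\psi_1^3=0$ and
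\begin{equation}\label{key}
(s^2b-\rho_2)\psi_2^3+2sb(\psi_1^3)'+(sb)'\psi_1^3=\kappa\big(s\varphi_1^3+l\omega_0^3\big)=\frac{2\kappa\kappa_0l}{\kappa_0-\kappa}\,\zeta_3^{-1/2}.
\end{equation}
The right-hand side vanishes nowhere.
\begin{itemize}
\item If $c_3\ne c_2$, then $\psi_1^3=0$, and $\chi_3=\psi_2^3$ vanishes nowhere.
\item If $c_3=c_2$, then $\chi_3=\psi_1^3$, and the left-hand side of \eqref{key} is $2\zeta_2^{1/2}(\chi_3/\chi_2)'$. So $\chi_3/\chi_2$ is strictly monotone, and $\chi_2,\chi_3$ are independent in $L^2(\Omega_a)$.
\end{itemize}
This proves the claim, and with it the bound on $W_2(Y^k)$.

By \eqref{wkb}, $(i\lambda)^{m_k}\psi^k=e^{i\lambda\tau_k}\chi_k+O(\lambda^{-1})$. Consider the Gram matrix in $L^2(a\,dx)$ of these three functions and their conjugates. The phases $\tau_i+\tau_k$ have nowhere vanishing derivatives, and so do the phases $\tau_i-\tau_k$ with $c_i\ne c_k$. By the Riemann--Lebesgue lemma, the Gram matrix converges to a block diagonal matrix whose blocks are $(\int a\chi_i\chi_k)_{c_i=c_k}$. These blocks are positive definite by the claim, and \eqref{obs} follows. The same argument, applied to the vectors $Y^k,\bar Y^k$ in $(L^2)^3$, gives $\|Y\|_{L^2}\asymp|\alpha|$.
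\end{proof}

In case (V) we also have $z_0^1=\zeta_1^{-1/2}e_1$. Since $\zeta_1/\zeta_3=c_1/c_3$, formula \eqref{phi1} gives
\begin{equation}\label{gdef}
\varphi_1^3/\varphi_0^1=\pm g,\quad\text{with the same sign on all of }[0,L].
\end{equation}

\subsection{Upper bounds for the resolvent}

Let $U=(y,p)\in D(\cA)$ and $F=(f,\tilde f)=(i\lambda-\cA)U$. Put $W=(p,\xi)=(p,\sigma(y))$ and $\eta=\|F\|+\|\sqrt a\,p_2\|_{L^2}$. The dissipation identity gives
\begin{equation}\label{eta}
\eta\le\|F\|+\|F\|^{1/2}\|U\|^{1/2}.
\end{equation}
Let $Y$ be the free solution with $W(Y)(0)=W(0)$, and let $\alpha_k^\pm$ be its coefficients.

\begin{lemma}\label{lU}
With this notation, $W=W(Y)+O(\eta)$ and $|\alpha_k|\le C\lambda^{m_k}\eta$. Moreover, on $[0,L]$,
\begin{equation}\label{traces}
|W|\le C(\|U\|+\eta),\qquad |W_1|\le C\lambda\eta,\qquad |W_2|\le C\eta.
\end{equation}
\end{lemma}

\begin{proof}
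The pair $W$ solves \eqref{ode} with $r_1=-K^{-1}\sigma(f)$ and $r_2=ap_2e_2-R\tilde f$. Both have $L^1$ norm $O(\eta)$, so \eqref{cauchy} gives $W=W(Y)+O(\eta)$. Hence $\|\sqrt a\,Y_2\|_{L^2}\le C\eta$, and \eqref{obs} bounds $\alpha_k$.

The first bound in \eqref{traces} follows from $|\alpha|\asymp\|Y\|_{L^2}$, and the third from $W_2(Y^k)=O(\lambda^{-m_k})$. The second is clear if $m_3\le1$. If $m_3=2$, then $c_3\ne c_1$, and we use $W_1(Y^3)=O(\lambda^{-1})$.
\end{proof}

Clamped ends convert a longitudinal wave into a transversal one, which the damping sees better. This gains one power of $\lambda$ in two situations.

\begin{lemma}\label{lD}
Let $j=2$. Suppose that we are in case {\rm(IV)}, or in case {\rm(V)} with $r=T_1/T_3\in\mathbb N$ and $g(0)\ne g(L)$. Then $|\alpha_3|\le C\lambda\eta$. In case {\rm(IV)} we also have $|W_1|\le C\eta$.
\end{lemma}

\begin{proof}
Since $p$ vanishes at both ends, $Y(0)=0$ and $Y(L)=O(\eta)$. By Lemmas~\ref{lW}(b) and~\ref{lU}, the third components of $Y^{[1]}$ and $Y^{[2]}$ are $O(\eta)$. As $\omega^3(0)=\zeta_3(0)^{-1/2}$, we obtain $\alpha_3^++\alpha_3^-=O(\eta)$. Thus
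\begin{equation}\label{Y3}
Y^{[3]}=2i\alpha_3^+\im Y^3+O(\eta).
\end{equation}
Also, by \eqref{wkb},
\begin{equation}\label{imphi}
\im\varphi^3=-\lambda^{-1}\varphi_1^3\cos(\lambda\tau_3)+O(\lambda^{-2}).
\end{equation}

In case (IV), $Y^{[1]}$ and $Y^{[2]}$ are $O(\eta)$. So $Y_1(0)=0$ gives $\alpha_3^+\im\varphi^3(0)=O(\eta)$. Since $\varphi_1^3(0)\ne0$, we get $\alpha_3^+=O(\lambda\eta)$. The bound on $W_1$ then follows from $W_1(Y^3)=O(\lambda^{-1})$.

In case (V), we may assume $|\alpha_3^+|>\lambda\eta$. From $Y_3(L)=O(\eta)$ and \eqref{Y3} we get $\im\omega^3(L)=O(\lambda^{-1})$. Hence, for some integer $n$,
\[
\lambda T_3=n\pi+O(\lambda^{-1}),\qquad \lambda T_1=nr\pi+O(\lambda^{-1}).
\]
Consider the linear form
\[
\Theta(X)=\frac{X_1(L)}{\varphi_0^1(L)}-(-1)^{nr}\frac{X_1(0)}{\varphi_0^1(0)}.
\]
It is $O(\lambda^{-1})$ on $Y^1$ and $\bar Y^1$, so $\Theta(Y^{[1]})=O(\eta)$. It is also $O(\eta)$ on $Y^{[2]}$ and on $Y$. Therefore $\alpha_3^+\Theta(\im Y^3)=O(\eta)$. By \eqref{imphi} and \eqref{gdef},
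\[
|\Theta(\im Y^3)|=\lambda^{-1}\big|(-1)^ng(L)-(-1)^{nr}g(0)\big|+O(\lambda^{-2})\ge c\lambda^{-1},
\]
because $g(0)$ and $g(L)$ are positive and different. So $\alpha_3^+=O(\lambda\eta)$.
\end{proof}

Let $\mu=1$ in the situations of Lemma~\ref{lD}, and $\mu=m_3$ in all others. We have proved that $\|U\|\le C\lambda^\mu\eta$. By \eqref{eta} and Young's inequality, $\|U\|\le C\lambda^{2\mu}\|F\|$. Since the resolvent is compact, $i\lambda$ belongs to the resolvent set for large $\lambda$, and
\begin{equation}\label{upper}
\|(i\lambda-\cA)^{-1}\|\le C\lambda^{2\mu}.
\end{equation}

\subsection{Lower bounds for the resolvent}

For $\nu\in\{1,2\}$, we say that $(L_\nu)$ holds if there is an increasing sequence $\lambda_n\to\infty$ such that $\lambda_{n+1}/\lambda_n$ is bounded and
\[
\|(i\lambda_n-\cA)^{-1}\|\ge c\lambda_n^{2\nu}.
\]

Let $Z$ be a free solution with $\|Z\|_{L^2}\asymp1$. We apply the previous subsection to $F=(0,Z)$ and $U=(i\lambda-\cA)^{-1}F$, and we put $Q=1+\|U\|$. Then $Q\le1+C\|(i\lambda-\cA)^{-1}\|$, and $\eta\le CQ^{1/2}$ by \eqref{eta}. Integrating \eqref{green} gives
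\begin{equation}\label{test0}
\int_0^LRZ\cdot\bar Z=\int_0^Lap_2\bar Z_2-\Big[\xi\cdot\bar Z+p\cdot\overline{h\sigma(Z)}\Big]_0^L.
\end{equation}
Put $B_iZ=Z_i$ if the $i$-th boundary condition is of Dirichlet type, and $B_iZ=\sigma_i(Z)/\lambda$ otherwise. At the ends, $p_i=0$ in the first case and $\xi_i=0$ in the second. So \eqref{test0} and \eqref{traces} give
\begin{equation}\label{test}
c\le Q^{1/2}\|W_2(Z)\|_{L^\infty}+\sum_{x=0,L}\Big(|W_1(x)|\,|B_1Z(x)|+Q\,|B_3Z(x)|\Big),
\end{equation}
where $|W_1|\le C\min(Q,\lambda Q^{1/2})$. It remains to choose $\lambda$ and $Z$.

\begin{lemma}\label{lL1}
In cases {\rm(II)}, {\rm(III)} and {\rm(V)}, $(L_1)$ holds for $j=1,2$.
\end{lemma}

\begin{proof}
Let $Z$ range over the span of $Y^1,Y^3,\bar Y^1,\bar Y^3$, with coefficients $\alpha=(\alpha^+,\alpha^-)\in\mathbb C^2\times\mathbb C^2$. Since $m_1,m_3\ge1$, we have $W_2(Z)=O(|\alpha|/\lambda)$. Define $w^\pm=(w_1^\pm,w_3^\pm)$ by
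\[
w_i^\pm=\zeta_i^{1/2}Z_i\pm\zeta_i^{-1/2}h\sigma_i(Z).
\]
By \eqref{wkb},
\[
w^+=\Phi\alpha^++O(|\alpha|/\lambda),\qquad w^-=\bar\Phi\alpha^-+O(|\alpha|/\lambda),\qquad \Phi=\Phi_0\diag(e^{i\lambda\tau_1},e^{i\lambda\tau_3}).
\]
Here $\Phi_0(x)$ is the real matrix with entries $2\zeta_i^{1/2}(z_0^k)_i$, $i,k\in\{1,3\}$. It is invertible. Indeed, it equals $2I$ if $c_1\ne c_3$; if $c_1=c_3$, then $z_0^1,z_0^3$ are independent solutions of the $2\times2$ system $P\cT z=0$.

Put $u=(w^+(0),w^-(L))$ and $v=(w^-(0),w^+(L))$. Then $|u|\asymp|\alpha|$ and $v=\Sigma_\lambda u$, where the $4\times4$ matrix $\Sigma_\lambda$ is continuous in $\lambda$ and
\[
\det\Sigma_\lambda=e^{2i\lambda(T_1+T_3)}+O(\lambda^{-1}).
\]
By \eqref{green}, $\re(h\sigma(Z)\cdot\bar Z)$ does not depend on $x$. It equals $\frac14(|w^+|^2-|w^-|^2)+O(|\alpha|^2\lambda^{-2})$. Hence $\Sigma_\lambda^*\Sigma_\lambda=I+O(\lambda^{-2})$.

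Let $D=\diag(\epsilon_1,\epsilon_3,\epsilon_1,\epsilon_3)$, with $\epsilon_i=-1$ for a Dirichlet condition and $\epsilon_i=1$ otherwise. Then
\[
|Dv-u|\asymp\sum_{x=0,L}\big(|B_1Z(x)|+|B_3Z(x)|\big).
\]
The unitary polar factor $G_\lambda$ of $D\Sigma_\lambda$ is continuous in $\lambda$, and $G_\lambda=D\Sigma_\lambda+O(\lambda^{-2})$.

Suppose that $1$ is not an eigenvalue of $G_\lambda$ for any $\lambda$ in some interval. Take the arguments of the four eigenvalues in $(0,2\pi)$. Their sum is then a continuous argument of $\det G_\lambda$, with values in $(0,8\pi)$. But every continuous argument of $\det G_\lambda$ equals $2\lambda(T_1+T_3)+O(\lambda^{-1})$ up to a constant. So every sufficiently distant interval of length $5\pi/(T_1+T_3)$ contains a $\lambda$ such that $G_\lambda u=u$ for some unit vector $u$.

For the corresponding $Z$, both $B_1Z$ and $B_3Z$ are $O(\lambda^{-2})$ at the two ends. Then \eqref{test} gives $c\le Q^{1/2}\lambda^{-1}+Q\lambda^{-2}$, so $Q\ge c\lambda^2$.
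\end{proof}

The remaining constructions use the following elementary fact.

\begin{lemma}\label{lI}
Fix $\delta\in(0,\pi/2)$, $\theta\in\{1,i\}$ and $\gamma_0,\gamma_L>0$. Let $d_0,d_L$ be continuous functions of $\lambda$ on the interval $|\lambda T_3-n\pi|\le\delta$, with
\[
d_x=\theta\gamma_xe^{i\lambda\tau_3(x)}+O(\lambda^{-1}),\qquad x=0,L.
\]
If $n$ is large, there are $\lambda$ with $\lambda T_3=n\pi+O(\lambda^{-1})$ and $\beta\in\mathbb C$ with $|\beta|=1$ such that $\re(\beta d_0)=\re(\beta d_L)=0$.
\end{lemma}

\begin{proof}
The function $\im(d_L\bar d_0)=\gamma_0\gamma_L\sin(\lambda T_3)+O(\lambda^{-1})$ changes sign on the interval. Take one of its zeros, and $\beta=i\bar d_0/|d_0|$.
\end{proof}

When $c_3\ne c_1$, the functions $d_x=B_3Y^3(x)$ have the required form by \eqref{phi1}. So do their continuous perturbations of size $O(\lambda^{-1})$.

\begin{lemma}\label{lL2}
In case {\rm(IV)}, $(L_1)$ holds for $j=2$ and $(L_2)$ holds for $j=1$.
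\end{lemma}

\begin{proof}
We take $Z=\re(\beta Y^3)$, so that $W_2(Z)=O(\lambda^{-2})$.

Let $j=2$. Apply Lemma~\ref{lI} with $d_x=\omega^3(x)$. At both ends, $B_3Z=0$ and $B_1Z=O(\lambda^{-1})$. By Lemma~\ref{lD}, $|W_1|\le CQ^{1/2}$. So \eqref{test} gives $Q\ge c\lambda^2$.

Let $j=1$ and $x\in\{0,L\}$. On the span of $Y^3,\bar Y^3$, the map $X\mapsto W_3(X)(x)\in\mathbb C^2$ has a uniformly bounded inverse. Let $X^x$ be the preimage of $(1,0)$; it is real by uniqueness. The number $n_x=\sigma_1(X^x)(x)$ is real and continuous in $\lambda$. It is bounded, because $W_1(Y^3)=O(\lambda^{-1})$.

For any $F$, Lemma~\ref{lU} gives $W=W(Y^{[3]})+O(\eta)$, since $m_1=m_2=0$. As $\xi_3(x)=0$, it follows that $W=p_3(x)W(X^x)+O(\eta)$. In particular,
\[
\xi_1(x)=hn_xp_3(x)+O(\eta).
\]
Since $Z$ is real, the boundary term of \eqref{test0} at $x$ is therefore
\begin{equation}\label{bt}
hp_3(x)\big(n_xZ_1(x)-\sigma_3(Z)(x)\big)+O(\eta)\big(|Z_1(x)|+|W_2(Z)(x)|\big).
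\end{equation}
Apply Lemma~\ref{lI} with
\[
d_x=\lambda^{-1}\big(\sigma_3(Y^3)-n_x\varphi^3\big)(x)=i\zeta_3(x)^{1/2}e^{i\lambda\tau_3(x)}+O(\lambda^{-1}).
\]
Then the first term of \eqref{bt} vanishes, and $\im(\beta e^{i\lambda\tau_3(x)})=O(\lambda^{-1})$. Consequently
\[
Z_1(x)=\lambda^{-1}\varphi_1^3(x)\im(\beta e^{i\lambda\tau_3(x)})+O(\lambda^{-2})=O(\lambda^{-2}).
\]
Now \eqref{test0} gives $c\le Q^{1/2}\lambda^{-2}$, so $Q\ge c\lambda^4$.
\end{proof}

\begin{lemma}\label{lL3}
In case {\rm(V)}, put $r=T_1/T_3$. Then $(L_2)$ holds in each of the following situations:
\begin{itemize}
\item[\rm(a)] $r\notin\mathbb N$ and $j=1,2$;
\item[\rm(b)] $r\in\mathbb N$, $g(0)=g(L)$ and $j=2$;
\item[\rm(c)] the coefficients are constant and $j=1$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{test}, it suffices to find $Z$ with $\|Z\|_{L^2}\asymp1$ and
\begin{equation}\label{goal}
W_2(Z)=O(\lambda^{-2}),\qquad B_1Z(x)=O(\lambda^{-3}),\qquad B_3Z(x)=0\qquad(x=0,L),
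\end{equation}
along a sequence of frequencies with bounded gaps.

(a) Of any two consecutive integers $n$, at least one satisfies $|\sin(nr\pi)|\ge\frac12|\sin(r\pi)|>0$. For such $n$ and a small fixed $\delta$, the quantity $|\sin(\lambda T_1)|$ is bounded below on $|\lambda T_3-n\pi|\le\delta$. Consider the system
\[
\alpha^+\varphi^1(x)+\alpha^-\overline{\varphi^1(x)}=-\varphi^3(x),\qquad x=0,L.
\]
Its determinant is $-2i\varphi_0^1(0)\varphi_0^1(L)\sin(\lambda T_1)+O(\lambda^{-1})$. So it has a solution $\alpha^\pm=O(\lambda^{-1})$, continuous in $\lambda$.

Put $\tilde Y=Y^3+\alpha^+Y^1+\alpha^-\bar Y^1$. Then $W_2(\tilde Y)=O(\lambda^{-2})$, and $B_1\tilde Y=0$ at both ends. Apply Lemma~\ref{lI} with $d_x=B_3\tilde Y(x)$. The function $Z=\re(\beta\tilde Y)$ satisfies \eqref{goal}.

(b) Recall that $\varphi^1(0)=\varphi_0^1(0)>0$, and put
\[
\tilde Y=Y^3-\frac{\varphi^3(0)}{\varphi_0^1(0)}\re Y^1.
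\]
Then $\tilde Y_1(0)=0$, $W_2(\tilde Y)=O(\lambda^{-2})$ and $\tilde Y_3=\omega^3+O(\lambda^{-2})$. Apply Lemma~\ref{lI} with $n$ even and $d_x=\tilde Y_3(x)$, and put $Z=\re(\beta\tilde Y)$. In \eqref{goal}, only the bound on $Z_1(L)$ remains to be checked.

Let $x\in\{0,L\}$. We have $\re(\beta\omega^3(x))=O(\lambda^{-2})$. Since $\omega_1^3$ is real and $h$ is imaginary, we also have $|\omega^3|=\omega_0^3+O(\lambda^{-2})$. Hence
\[
\beta\omega^3(x)=i\epsilon\,\omega_0^3(x)+O(\lambda^{-2}),\qquad \epsilon=\pm1.
\]
The sign $\epsilon$ is the same at both ends because $n$ is even. By \eqref{wkb},
\[
\varphi^3/\omega^3=h\varphi_1^3/\omega_0^3+h^2\gamma+O(\lambda^{-3}),
\]
with $\gamma(x)$ real and independent of $\lambda$. Multiplying and taking real parts, we get
\[
\re(\beta\varphi^3(x))=\epsilon\lambda^{-1}\varphi_1^3(x)+O(\lambda^{-3}).
\]
Next, $\lambda T_1=nr\pi+O(\lambda^{-1})$ with $nr$ even, and $\varphi_1^1$ is real. So $\re\varphi^1(L)=\varphi_0^1(L)+O(\lambda^{-2})$. Altogether,
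\[
Z_1(L)=\frac{\epsilon\,\varphi_0^1(L)}{\lambda}\left(\frac{\varphi_1^3(L)}{\varphi_0^1(L)}-\frac{\varphi_1^3(0)}{\varphi_0^1(0)}\right)+O(\lambda^{-3}).
\]
The bracket vanishes by \eqref{gdef}, since $g(0)=g(L)$.

(c) Let $k=n\pi/L$. The function $Z=(A\sin kx,\ B\cos kx,\ \cos kx)^T$ satisfies \eqref{bc1}. It is a free solution exactly when
\[
\begin{pmatrix}\kappa k^2+\kappa_0l^2&\kappa k&(\kappa+\kappa_0)lk\\ \kappa k&bk^2+\kappa&\kappa l\\ (\kappa+\kappa_0)lk&\kappa l&\kappa_0k^2+\kappa l^2\end{pmatrix}\begin{pmatrix}A\\B\\1\end{pmatrix}=\lambda^2R\begin{pmatrix}A\\B\\1\end{pmatrix}.
\]
The matrix is symmetric and equals $k^2(K+O(k^{-1}))$, and $c_3^2$ is a simple eigenvalue of $R^{-1}K$. So there is a real solution with $\lambda=c_3k+O(1)$ and $A,B=O(k^{-1})$. The second row then gives $B=O(k^{-2})$, and \eqref{goal} holds.
\end{proof}

\subsection{Proof of Theorems \ref{th1}--\ref{th4}}

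We use two known results. Let $A$ generate a bounded $C_0$-semigroup on a Hilbert space, with $i\mathbb R$ in its resolvent set.
\begin{itemize}
\item If $(i\lambda-A)^{-1}$ is bounded for $\lambda\in\mathbb R$, the semigroup is exponentially stable \cite{H,P}.
\item If $\|(i\lambda-A)^{-1}\|=O(|\lambda|^{m})$ as $|\lambda|\to\infty$, with $m>0$, then $\|e^{tA}A^{-1}\|=O(t^{-1/m})$ as $t\to\infty$ \cite[Theorem 2.4]{BT}.
\end{itemize}

\emph{Upper bounds.} The restriction of $\cA_j$ to $\cN_j^\perp$ has compact resolvent and no imaginary eigenvalue. It satisfies \eqref{upper}, and by complex conjugation the same bound holds for negative $\lambda$. In case (I), $\mu=0$, which proves Theorem~\ref{th1}. In the other cases we obtain $\cE_j(t)\le Ct^{-1/\mu}$. Here $\mu=1$ in cases (II) and (III) and in the situations of Lemma~\ref{lD}, and $\mu=2$ otherwise. These are the upper bounds of Theorems~\ref{th3} and~\ref{th4}.

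\emph{Lower bounds.} We show, by a standard argument (compare \cite{BD}), that $(L_\nu)$ implies $\cE_j(t)\ge ct^{-1/\nu}$ for $t\ge1$. On $\cN_j$ the resolvent is $O(\lambda^{-1})$. So for large $n$ there are unit vectors $U_n\in D(\cA_j)\cap\cN_j^\perp$ with $\|(i\lambda_n-\cA_j)U_n\|\le C_0\lambda_n^{-2\nu}$. They satisfy
\[
\|U_n\|_{D(\cA_j)}\le C\lambda_n,\qquad \|e^{t\cA_j}U_n-e^{i\lambda_nt}U_n\|\le C_0t\lambda_n^{-2\nu}.
\]
Given $t\ge1$, take the first such $n$ with $C_0t\lambda_n^{-2\nu}\le\frac12$. Then $\|e^{t\cA_j}U_n\|\ge\frac12$. Since $\lambda_{n+1}/\lambda_n$ is bounded, $\lambda_n\le Ct^{1/(2\nu)}$. Hence $\cE_j(t)\ge c\lambda_n^{-2}\ge ct^{-1/\nu}$.

Lemmas~\ref{lL1} and~\ref{lL2} now give Theorem~\ref{th2}, and hence every lower bound of order $t^{-1}$. The lower bounds of order $t^{-1/2}$ come from Lemma~\ref{lL2} in case (IV) and from Lemma~\ref{lL3} in case (V). For constant coefficients $g$ is constant, so parts (a)--(c) of Lemma~\ref{lL3} cover both boundary conditions and every value of $T_1/T_3$. This completes the proof of Theorems~\ref{th3} and~\ref{th4}. \hfill$\Box$

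\begin{thebibliography}{99}
\bibitem{AGW} F. Abdallah, M. Ghader, A. Wehbe, Stability results of a distributed problem involving Bresse system with history and/or Cattaneo law under fully Dirichlet or mixed boundary conditions, Math. Methods Appl. Sci. 41 (2018) 1876--1907.
\bibitem{AB} M. Akil, H. Badawi, The influence of the physical coefficients of a Bresse system with one singular local viscous damping in the longitudinal displacement on its stabilization, arXiv:2103.00628.
\bibitem{AMA} F. Alabau-Boussouira, J. E. Mu\~noz Rivera, D. S. Almeida J\'unior, Stability to weak dissipative Bresse system, J. Math. Anal. Appl. 374 (2011) 481--498.
\bibitem{AAM} L. G. R. Alves, M. O. Alves, R. N. Monteiro, Unique continuation and localized damping effects in non-homogeneous Timoshenko systems, ESAIM Control Optim. Calc. Var. 32 (2026) 60.
\bibitem{BD} C. J. K. Batty, T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, J. Evol. Equ. 8 (2008) 765--780.
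\bibitem{BT} A. Borichev, Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, Math. Ann. 347 (2010) 455--478.
\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn, Y. Tomilov, Nonuniform stability of damped contraction semigroups, Anal. PDE 16 (2023) 1089--1132.
\bibitem{FM} L. H. Fatori, R. N. Monteiro, The optimal decay rate for a weak dissipative Bresse system, Appl. Math. Lett. 25 (2012) 600--604.
\bibitem{H} F. L. Huang, Characteristic conditions for exponential stability of linear dynamical systems in Hilbert spaces, Ann. Differential Equations 1 (1985) 43--56.
\bibitem{KS} T. Kottos, U. Smilansky, Periodic orbit theory and spectral statistics for quantum graphs, Ann. Physics 274 (1999) 76--124.
\bibitem{LLS} J. E. Lagnese, G. Leugering, E. J. P. G. Schmidt, Modeling, Analysis and Control of Dynamic Elastic Multi-Link Structures, Birkh\"auser, Boston, 1994.
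\bibitem{Lax} P. D. Lax, Asymptotic solutions of oscillatory initial value problems, Duke Math. J. 24 (1957) 627--646.
\bibitem{dL} P. R. de Lima, Lack of exponential stability for thermoelastic Timoshenko and Bresse systems with full homogeneous Dirichlet boundary conditions, arXiv:2610.15890.
\bibitem{NW} N. Noun, A. Wehbe, Stabilisation faible interne locale de syst\`eme \'elastique de Bresse, C. R. Math. Acad. Sci. Paris 350 (2012) 493--498.
\bibitem{P} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984) 847--857.
\bibitem{SSA} M. L. Santos, A. Soufyane, D. S. Almeida J\'unior, Asymptotic behavior to Bresse system with past history, Quart. Appl. Math. 73 (2015) 23--54.
\end{thebibliography}

\end{document}
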